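# THE TOPOLOGICAL TYPES OF WEAKLY PSEUDOCONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separable closed subsets of Banach spaces which are weakly pseudoconvex at all their points are classified up to homeomorphism. If such a set has a point of local compactness, it is convex.

There is no other topological restriction. Every nowhere locally compact Polish space, for instance the space of irrationals, embeds in $C[0,1]$ as a bounded closed set whose weak tangent cone at every point is the whole space. Such embeddings are uniformly dense among continuous maps, and they exist in every separable Banach space containing $C[0,1]$.

**1. Introduction.** Let $A$ be a closed subset of a real Banach space $X$, let $f:X\to\mathbb R$ be Fréchet differentiable, and consider the program

$$(\mathrm P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in A .$$

Borwein [3], extending work of Guignard [12], showed that at a solution $\bar x$ the functional $f'(\bar x)$ is nonnegative on the weak tangent cone to $A$. The converse holds when $f$ is pseudoconvex and $A$ is weakly pseudoconvex at $\bar x$. A set which is weakly pseudoconvex at all its points is therefore as good as a convex set for first order sufficiency.

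Earlier work asks when pseudoconvexity at all points, in the strong or the weak sense, forces convexity. It does so under various compactness, reflexivity and smoothness hypotheses; see Borwein and O'Brien [5], Borwein [3], [4], Borwein and Strojwas [7], and Jourani and Zakaryan [13]. On the other hand, Example 1 of [3] is a nonconvex weakly pseudoconvex part of the unit sphere of $C[0,1]$. In a related direction, Fabian and Mordukhovich [10] found in every non-Asplund space a proper closed set with no nonzero Fréchet normals. These examples are pieces of hypersurfaces, or regions bounded by hypersurfaces.

This paper asks what else can occur. Must a closed weakly pseudoconvex set be connected, or contain an arc? More generally, which topological spaces are homeomorphic to such sets? I know of no earlier treatment of this question.

For separable sets the answer is complete (Theorem 3). The spaces which occur are the locally compact closed convex sets and all the nowhere locally compact Polish spaces. The main step is an embedding theorem, proved in §4. In §6 two limits to that theorem are established, one on the ambient space and one on the metric size of the image.

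**2. Preliminaries.** The dual of $X$ is written $X'$, the closed convex hull of $A$ is $[A]$, and $B(x,r)$ is an open ball. Weak convergence is denoted by $\rightharpoonup$.

DEFINITION 1 [3]. Let $a\in A$. The *weak tangent cone* $T_\sigma(A,a)$ consists of the vectors $v$ for which there are $a_n\in A$ and $\lambda_n\ge0$ with $\|a_n-a\|\to0$ and $\lambda_n(a_n-a)\rightharpoonup v$. Its closed convex hull is $P_\sigma(A,a)$. Requiring norm convergence to $v$ gives the *tangent cone* $T(A,a)$.

DEFINITION 2. $A$ is *weakly pseudoconvex* if $A-a\subset P_\sigma(A,a)$ for every $a\in A$. $A$ is *full at* $a$ if $T_\sigma(A,a)=X$, and *full* if this holds at every $a\in A$.

*Remarks.* (i) Convex sets and full sets are weakly pseudoconvex.

(ii) These notions are invariant under translations and linear isomorphisms.

(iii) The cones are unchanged if they are computed in a closed subspace containing $A$.

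The first proposition is essentially Theorem 1 of [3].

PROPOSITION 1. *Suppose that $\ell\in X'$ satisfies*

$$\ell(x-a)\ge -o(\|x-a\|)\quad\text{as } x\to a \text{ in } A, \tag{1}$$

*as $\ell=f'(a)$ does when $a$ is a local solution of* (P). *Then $\ell\ge0$ on $P_\sigma(A,a)$. If $A$ is weakly pseudoconvex, then $\ell(z-a)\ge0$ for all $z\in[A]$.*

*Proof.* Weakly convergent sequences are bounded, so (1) gives $\ell\ge0$ on $T_\sigma(A,a)$, and hence on $P_\sigma(A,a)$. In the weakly pseudoconvex case this cone contains $[A]-a$. □

DEFINITION 3. A *Polish* space is a separable, completely metrizable space. It is *nowhere locally compact* if none of its points has a compact neighbourhood. A *closed embedding* is a homeomorphism onto a closed subset.

A continuous injection between metric spaces is a closed embedding exactly when every sequence with convergent image has a convergent subsequence. The following fact is classical.

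PROPOSITION 2. *Let $V$ be a nonempty open subset of a nowhere locally compact Polish space $M$. Every zero-dimensional Polish space is homeomorphic to a closed subset of $M$ contained in $V$.*

*Proof.* By [14, Thm. 7.8] it suffices to treat $\mathbb N^{\mathbb N}$. Fix a complete metric on $M$. No nonempty open set is totally bounded. Hence each contains infinitely many closed balls, as small as desired, whose mutual distances are bounded away from zero. Choose such balls in $V$, repeat the choice inside each of them, and continue, with radii at most $2^{-n}$ at step $n$. Taking intersections along branches gives a closed embedding of $\mathbb N^{\mathbb N}$. □

**3. Points of local compactness.** The only topological obstruction comes from localizing a nearest point argument of the kind used in [5].

THEOREM 1. *Let $A$ be a closed weakly pseudoconvex subset of a separable Banach space $X$. If one point of $A$ has a compact neighbourhood in $A$, then $A$ is convex and locally compact.*

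*Proof.* Let $\Lambda:X\to \ell_2$ be an injective bounded linear operator. Suppose that $a\in A$, $r>0$, and that $N=\{x\in A:\|x-a\|\le r\}$ is compact. There is $m>0$ such that $\|\Lambda(x-a)\|\ge m$ whenever $x\in A$ and $\|x-a\|=r$.

Take $z\in[A]$ with $\|\Lambda(z-a)\|<m/2$, and let $\bar x$ minimize $f(x)=\|\Lambda(x-z)\|^2$ over $N$. Comparison with $f(a)$ shows that $\|\bar x-a\|<r$. Thus $\bar x$ is a local solution of (P), and Proposition 1 gives

$$0\le f'(\bar x)(z-\bar x)=-2\|\Lambda(\bar x-z)\|^2 .$$

So $z=\bar x\in N$. Hence $N$ is a neighbourhood of $a$ in $[A]$.

A homothety with centre $a$ carries any given bounded subset of $[A]$ into this neighbourhood. Therefore all bounded closed subsets of $[A]$ are compact. The preceding argument now applies at every point of $A$, and shows that $A$ is open in $[A]$. Since $A$ is also closed and $[A]$ is connected, $A=[A]$. □

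**4. Full embeddings.** Throughout this section $M$ is a nonempty, nowhere locally compact Polish space, and $X$ is a separable Banach space containing an isomorphic copy of $C[0,1]$.

By a theorem of Pełczyński [16], $X$ contains a complemented copy of $C[0,1]$. Moreover, $C[0,1]$ is isomorphic to the $c_0$-sum of countably many copies of itself [1, §4.4]. We may therefore assume that

$$X=(X_0\oplus X_1\oplus X_2\oplus\cdots)_{c_0},\qquad X_k=C[0,1]\quad(k\ge1),$$

with the supremum norm. Let $X_{00}$ be the dense subspace of vectors with only finitely many nonzero coordinates. For a unit vector $h$ and $0<\eta\le\frac12$, put

$$K(h,\eta)=\{t(h+v):t>0,\ \|v\|<\eta\}.$$

This set is open, and is stable under addition and under multiplication by positive scalars.

Tangents will be produced in two ways. Certain zero-dimensional sets in $M$ will receive weak tangents from narrow bumps, as in Example 1 of [3]. The remaining points will receive strong tangents because they lie beneath arbitrarily small peaks pointing in a dense set of directions. This second device is modelled on the Takagi–van der Waerden function (compare [11]). Proposition 3 is what allows the two to be combined.

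PROPOSITION 3. *Let $h\in X_{00}$ be a unit vector, let $0<\eta\le\frac12$, and put $K=K(h,\eta)$. There are nonempty, bounded, closed, zero-dimensional sets $F\subset E$ in $X$, both contained in $X_{00}$, such that*

(i) *$E$ is full at every point of $F$;*

(ii) *$E\setminus F\subset F-K$.*

*Proof.* Choose $k\ge1$ such that the $k$th coordinate of $h$ vanishes, and identify $C[0,1]$ with $X_k$. Let

$$Q=\{a\in C[0,1]:0\le a\le1,\ a(0)=0\}.$$

Enumerate as $\phi_1,\phi_2,\dots$ the functions $a\mapsto\max_Ia-q$ and $a\mapsto\min_Ia-q$, where $q$ is rational and $I\subset[0,1]$ is a closed interval with rational endpoints. Each $\phi_i$ is continuous and order preserving. Define

$$\Gamma=\{(\xi,a)\in\{0,1\}^{\mathbb N}\times Q:\ (2\xi_i-1)\phi_i(a)\ge0\text{ for all } i\},$$

$$u(\xi,a)=\sum_{i\ge1}3^{-i}\xi_i+\sum_{m\ge1}2^{-m}\max_{[0,1/m]}a,\qquad F=\{u(\xi,a)h+a:(\xi,a)\in\Gamma\}.$$

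The set $\Gamma$ is nonempty and closed, and $\xi\mapsto\sum3^{-i}\xi_i$ embeds the Cantor set in $\mathbb R$. It follows that $F$ is a bounded closed subset of $X$, contained in $X_{00}$ and homeomorphic to $\Gamma$.

Suppose that $(\xi^n,a_n),(\xi,a)\in\Gamma$ and $\xi^n\to\xi$. If $\phi_i(a)>0$, then $\xi_i=1$, so $\phi_i(a_n)\ge0$ eventually. Similarly $\phi_i(a)<0$ implies $\phi_i(a_n)\le0$ eventually. Hence $\max_Ia_n\to\max_Ia$ and $\min_Ia_n\to\min_Ia$ for every rational interval $I$. Covering $[0,1]$ by finitely many such intervals on which $a$ oscillates little, we see that $a_n\to a$ uniformly. Thus the first projection embeds $\Gamma$ in the Cantor set, and $F$ is zero-dimensional.

We claim that for every $x\in F$ and $v\in X$ there is a weakly null sequence $(w_n)$ with

$$x+n^{-2}(v+w_n)\in F-K\quad\text{for all large } n. \tag{2}$$

Write $x=u(\xi,a)h+a$. Since $a(0)=0$, there is $m$ with $\mu=\max_{[0,1/m]}a<1$. Put $c=2^{-m-1}$, choose $R>0$ so large that $cRh-v\in K$, and set $t_n=Rn^{-2}$.

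Near a maximum point of $a$ on $[0,1/m]$, choose pairwise disjoint nonempty open intervals $J_n\subset(0,1/m)$ with $a>\mu-t_n/2$ on $J_n$. Let $y_n\in C[0,1]$ vanish off $J_n$ and satisfy $0\le y_n\le 1=\max y_n$. Then $y_n\rightharpoonup0$, by bounded convergence.

For large $n$ we have $a_n=a+t_ny_n\in Q$. Put $\xi^n_i=1$ if $\phi_i(a_n)\ge0$, and $\xi_i^n=0$ otherwise. Then $(\xi^n,a_n)\in\Gamma$. Since $a_n\ge a$, we have $\xi^n_i\ge\xi_i$ for all $i$. Also $\max_{[0,1/m]}a_n\ge\mu+t_n/2$. Consequently

$$u(\xi^n,a_n)=u(\xi,a)+ct_n+s_n\quad\text{with } s_n\ge0 .$$

The point $x_n=u(\xi^n,a_n)h+a_n$ of $F$ therefore satisfies

$$x_n-\big(x+n^{-2}(v+Ry_n)\big)=n^{-2}(cRh-v)+s_nh\in K .$$

This proves (2) with $w_n=Ry_n$.

Now let $O_n$ be the open set $\{y\in F-K:\operatorname{dist}(y,F)<1/n\}$. Let $S_n$ be a maximal subset of $O_n\cap X_{00}$ whose points are at mutual distance at least $n^{-3}$, and put

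$$E=F\cup\bigcup_nS_n .$$

Each $S_n$ is closed, countable, and within $1/n$ of $F$. So $E$ is closed and bounded. It is zero-dimensional by the countable closed sum theorem [9, Thm. 1.3.1], and (ii) holds by construction.

For large $n$ the point in (2) belongs to $O_n$, and so lies within $2n^{-3}$ of some $z_n\in S_n$. Then $z_n\to x$ and $n^2(z_n-x)\rightharpoonup v$. This proves (i). □

The next proposition restores injectivity by recording each point in the tail coordinates of its image. This device, and the passage to the limit in Theorem 2, are standard in infinite-dimensional topology (see [2]). We give the details in the form required.

PROPOSITION 4. *Let $U\subset M$ be open, and let $f:U\to X$ and $\delta:U\to(0,\infty)$ be continuous. There is a continuous injection $g:U\to X\setminus X_{00}$ with $\|g-f\|\le2\delta$ and the following property. If $g(p_n)$ converges and $\inf_n\delta(p_n)>0$, then $(p_n)$ has a subsequence converging in $M$.*

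*Proof.* Give $M$ a complete metric bounded by $1$. The Kuratowski map embeds $M$ isometrically in the unit ball of a separable Banach space $Y$. Appending a coordinate equal to $1$ moves the image to the unit sphere of $\mathbb R\oplus_\infty Y$. By the Banach–Mazur theorem we obtain a closed embedding $e$ of $M$ in the unit sphere of $C[0,1]$.

There is a continuous $N:U\to[0,\infty)$ such that $\|f(p)_k\|\le\delta(p)$ whenever $k\ge N(p)$. Indeed, a constant works near each point, and these constants can be combined by a partition of unity.

Choose uniformly continuous functions $\chi,\omega:\mathbb R\to[0,1]$ as follows. The function $\chi$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. The function $\omega$ vanishes on $(-\infty,1]$, is positive on $(1,\infty)$, equals $1$ on $[2,3]$, and tends to $0$ at infinity. Define

$$g(p)_k=\chi(k-N(p))\,f(p)_k+\delta(p)\,\omega(k-N(p))\,e(p),$$

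where the second term is absent for $k=0$. Then $g$ is continuous and $\|g-f\|\le2\delta$. For all large $k$, the coordinate $g(p)_k$ is a positive multiple of the unit vector $e(p)$. Hence $g$ is injective and misses $X_{00}$.

Suppose that $g(p_n)\to x$ and $\inf\delta(p_n)>0$. Choose integers $k_n\in[N(p_n)+2,N(p_n)+3]$, so that $g(p_n)_{k_n}=\delta(p_n)e(p_n)$. A convergent sequence in $X$ has uniformly small tails, so $(k_n)$ is bounded. Along a subsequence $k_n$ is a constant $k$, and then $x_k\ne0$ and $e(p_n)\to x_k/\|x_k\|$. That subsequence of $(p_n)$ converges. □

PROPOSITION 5. *Let $f:M\to X$ be a closed embedding, and let $D\subset M$ be closed with $f(D)\subset X_{00}$. Let $\varepsilon:M\to[0,\infty)$ be continuous with zero set $D$. Let $h\in X_{00}$ be a unit vector, and let $0<\eta\le\frac12$.*

*Then there are a closed embedding $g:M\to X$ and a closed set $D'\supset D$, with $\|g-f\|\le\varepsilon$ and $g(D')\subset X_{00}$, such that*

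(i) *$g(M)$ is full at $g(b)$ for every $b\in D'\setminus D$;*

(ii) *for every $p\notin D'$ there is $b\in D'$ with $g(b)-g(p)\in K(h,\eta)\cap B(0,\eta)$.*

*Proof.* Write $K=K(h,\eta)$ and $\theta=\eta/100$. Give $M$ the complete metric $d(p,q)=\|f(p)-f(q)\|$. The function

$$r(p)=\inf_{q\in M}\big(\min\{\varepsilon(q),\eta\}+d(p,q)\big)$$

is $1$-Lipschitz, satisfies $r\le\min\{\varepsilon,\eta\}$, and has zero set $D$.

(a) *Placing copies of $E$.* Let $\{q_i\}$ be a maximal subset of $M\setminus D$ such that, with $r_i=r(q_i)$,

$$d(q_i,q_k)\ge\theta\max\{r_i,r_k\}\qquad(i\ne k).$$

It is countable, since $M$ is separable. By maximality and the Lipschitz property of $r$, each $p\notin D$ admits an index $i$ with

$$d(p,q_i)\le2\theta r(p),\qquad r_i\le2r(p). \tag{3}$$

Let $W_i$ be the closed ball in $X$ with centre $f(q_i)$ and radius $\theta r_i/4$. Then

$$\operatorname{dist}(W_i,W_k)\ge\tfrac12\theta\max\{r_i,r_k\}\quad(i\neq k),\qquad \tfrac12r_i\le r\le2r_i\ \text{ on } f^{-1}(W_i). \tag{4}$$

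In particular $W_i$ misses $f(D)$, and the disjoint closed sets $f^{-1}(W_i)$ form a locally finite family in $M\setminus D$.

Take $F\subset E$ from Proposition 3. By a positive scaling and a translation by a vector of $X_{00}$, obtain copies $F_i\subset E_i\subset W_i$. Let $V_i=f^{-1}(\operatorname{int}W_i)$. Proposition 2 gives a set $C_i\subset V_i$, closed in $M$, and a homeomorphism $\gamma_i:C_i\to E_i$. The sets

$$L=D\cup\bigcup_iC_i,\qquad D'=D\cup\bigcup_i\gamma_i^{-1}(F_i)$$

are closed, by local finiteness.

Dugundji's extension theorem [8] gives a continuous map $f^{-1}(W_i)\to W_i$ which equals $\gamma_i$ on $C_i$ and $f$ on $f^{-1}(W_i)\setminus V_i$. Let $f_1$ agree with these maps on the sets $f^{-1}(W_i)$, and with $f$ elsewhere. By (4),

$$\|f_1-f\|\le\theta r. \tag{5}$$

So $f_1$ is continuous at points of $D$, and by local finiteness it is continuous elsewhere.

The restriction $f_1|_L$ is injective and takes values in $X_{00}$. It is also a closed embedding. Indeed, suppose that $b_n\in L$ and $f_1(b_n)$ converges. If $r(b_n)\to0$ along a subsequence, then $f(b_n)$ converges along it by (5), and hence so does $b_n$. Otherwise (4) shows that $b_n$ eventually lies in a single $C_i$. It then converges because $E_i$ is closed and $\gamma_i$ is a homeomorphism.

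(b) *Making peaks.* Introduce the compatible metric

$$d^*(p,q)=d(p,q)+\|f_1(p)-f_1(q)\|,$$

and let $\delta(p)$ be the $d^*$-distance from $p$ to $L$. Given $p\notin D$, choose $i$ as in (3) and any $b\in C_i$. Both $f(b)$ and $f_1(b)$ lie within $\frac52\theta r(p)$ of $f(p)$. Together with (5), this yields

$$\delta\le6\theta r. \tag{6}$$

Put $\kappa=5/\eta$. Set $g=f_1$ on $L$. On $M\setminus L$, let $g$ be the map given by Proposition 4 for $f_1-\kappa\delta h$ and $\delta$. Thus, everywhere on $M$,

$$\|g-f_1+\kappa\delta h\|\le2\delta. \tag{7}$$

It follows that $g$ is continuous. By (5), (6) and (7),

$$\|g-f\|\le\theta r+6(\kappa+2)\theta r\le r\le\varepsilon .$$

The map $g$ is injective on $L$ and on $M\setminus L$. It sends the first set into $X_{00}$ and the second into its complement, so it is injective.

Suppose that $g(p_n)$ converges. If $\delta(p_n)\to0$ along a subsequence, pass to it and choose $b_n\in L$ with $d^*(p_n,b_n)\to0$. By (7), $f_1(b_n)$ converges. Hence $b_n$ converges, and so does $p_n$. If there is no such subsequence, Proposition 4 supplies a convergent subsequence. Thus $g$ is a closed embedding.

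(c) *Verification of* (i) *and* (ii). Assertion (i) holds because $g(M)$ contains $E_i$, which is full at each point of $F_i$.

If $p\in L\setminus D'$, then $g(p)\in E_i\setminus F_i$ for some $i$. Since $\operatorname{diam}W_i<\eta/2$, Proposition 3(ii) gives $b\in D'$ with

$$g(b)-g(p)\in K\cap B(0,\eta/2). \tag{8}$$

If $p\notin L$, choose $b\in L$ with $d^*(p,b)<2\delta(p)$. By (7),

$$\|g(b)-g(p)-\kappa\delta(p)h\|<4\delta(p)<\eta\kappa\delta(p).$$

So $g(b)-g(p)\in K$. By (6), its norm is at most $6(\kappa+4)\theta r(p)<\eta/2$. Thus (8) holds again, now with $b\in L$. If $b\notin D'$, apply the previous case to $b$ and use $K+K\subset K$. This proves (ii). □

THEOREM 2. *Let $X$ be a separable Banach space containing an isomorphic copy of $C[0,1]$, and let $M$ be a nonempty, nowhere locally compact Polish space. For every continuous $f:M\to X$ and every $\varepsilon>0$ there is a closed embedding $j:M\to X$ such that $\sup_M\|j-f\|\le\varepsilon$ and*

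$$T_\sigma(j(M),j(p))=X\qquad\text{for every } p\in M .$$

*Proof.* Fix a complete metric on $M$, and a sequence $(h_n)$ of unit vectors in $X_{00}$ which is dense in the unit sphere. Proposition 4, with $U=M$ and $\delta=\varepsilon/4$, gives a closed embedding $j_0$ within $\varepsilon/2$ of $f$. Put $D_0=\emptyset$ and $\tau_0\equiv\varepsilon/2$.

We construct closed embeddings $j_n$, increasing closed sets $D_n$ with $j_n(D_n)\subset X_{00}$, and continuous functions $\tau_n\ge0$ with zero set $D_n$. Given these for indices below $n$, apply Proposition 5 to $j_{n-1}$, $D_{n-1}$, $h_n$ and $\eta=2^{-n}$, with tolerance

$$\min_{0\le m<n}2^{m-n}\tau_m .$$

Call the resulting map and set $j_n$ and $D_n$. The open set

$$G_n=j_n(D_n)-\big(K(h_n,2^{-n})\cap B(0,2^{-n})\big)$$

contains $j_n(M\setminus D_n)$. For $x\in X$ put

$$\rho_n(x)=\sup\{s\in(0,1]:\operatorname{diam}j_n^{-1}(B(x,s))\le1/n\}.$$

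This function is $1$-Lipschitz, and it is positive because $j_n$ is a closed embedding. Complete the step by setting

$$\tau_n(p)=\min\Big\{\tfrac14\rho_n(j_n(p)),\ \operatorname{dist}(j_n(p),j_n(D_n))^2,\ \tfrac12\operatorname{dist}(j_n(p),X\setminus G_n)\Big\}.$$

By the choice of tolerances, $j_n$ converges uniformly to a continuous map $j$, and

$$\|j-j_n\|\le\tau_n\qquad(n\ge0). \tag{9}$$

In particular $\|j-f\|\le\varepsilon$, and $j=j_n$ on $D_n$.

(a) *The limit is a closed embedding.* Let $n\ge1$, and suppose that $\|j(p)-x\|<\rho_n(x)/4$. Then

$$\|j_n(p)-x\|<\tfrac14\rho_n(x)+\tfrac14\big(\rho_n(x)+\|j_n(p)-x\|\big),$$

so $\|j_n(p)-x\|<\frac23\rho_n(x)$. Hence $j^{-1}(B(x,\rho_n(x)/4))$ has diameter at most $1/n$. As $n$ and $x$ are arbitrary, $j$ is injective and every sequence with convergent image is Cauchy.

(b) *Points of $\bigcup D_n$.* Let $b\in D_n\setminus D_{n-1}$ and $v\in X$. By Proposition 5(i) there are $p_k\in M$ and $\lambda_k\ge0$ with $j_n(p_k)\to j(b)$ and $\lambda_k(j_n(p_k)-j(b))\rightharpoonup v$. By (9),

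$$\|j(p_k)-j_n(p_k)\|\le\|j_n(p_k)-j(b)\|^2 .$$

The numbers $\lambda_k\|j_n(p_k)-j(b)\|$ are bounded. It follows that $j(p_k)\to j(b)$ and $\lambda_k(j(p_k)-j(b))\rightharpoonup v$.

(c) *The remaining points.* Let $p\notin\bigcup D_n$. By (9), $j(p)\in G_n$ for every $n\ge1$. So there are $b_n\in D_n$ and $t_n>0$ with

$$\|j(b_n)-j(p)\|<2^{-n},\qquad\|t_n^{-1}(j(b_n)-j(p))-h_n\|<2^{-n}.$$

Every unit vector is the limit of a subsequence of $(h_n)$. Hence even the strong cone $T(j(M),j(p))$ equals $X$. □

**5. The classification.** The two preceding theorems leave no case undecided.

THEOREM 3. *Let $M$ be a nonempty Polish space, and let $X$ be a separable Banach space containing an isomorphic copy of $C[0,1]$. The following are equivalent.*

(i) *$M$ is homeomorphic to a closed weakly pseudoconvex subset of some Banach space.*

(ii) *$M$ is homeomorphic to a closed weakly pseudoconvex subset of $X$.*

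(iii) *Either $M$ is nowhere locally compact, or $M$ is homeomorphic to one of the spaces*

$$[0,1]^m\times\mathbb R^n,\qquad [0,1]^m\times[0,\infty)\qquad(0\le m\le\aleph_0,\ 0\le n<\aleph_0). \tag{10}$$

*In the nowhere locally compact case, the set in* (ii) *can be taken bounded and full.*

*Proof.* Clearly (ii) implies (i).

Assume (i). Passing to the closed linear span of the set, we may suppose that the Banach space is separable. If $M$ has a point of local compactness, Theorem 1 shows that the set is a locally compact closed convex set. By Klee's theorem [15], every nonempty set of this kind in a normed space is homeomorphic to one of the spaces (10). Thus (iii) holds.

Assume (iii). In the nowhere locally compact case, apply Theorem 2 with $f=0$. Otherwise take a normalized basic sequence $(x_i)$ in $X$. Each space in (10) is homeomorphic to a closed convex set of sums $\sum 2^{-i}t_ix_i$. Here finitely many $t_i$ range over $\mathbb R$ or $[0,\infty)$, and the others range over $[0,1]$ or vanish. □

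COROLLARY 1. *There is a bounded closed set $A\subset C[0,1]$, homeomorphic to the irrationals, such that every local solution $\bar x$ of* (P)*, for every Fréchet differentiable $f$, satisfies $f'(\bar x)=0$. In particular, every local solution with $f$ pseudoconvex is a global one.*

*Proof.* Take $A$ full, and apply Proposition 1. □

*Remarks.* (i) The set in Corollary 1 is the zero set of $g=\operatorname{dist}(\cdot,A)^2$, whose Fréchet derivative exists and vanishes at each point of $A$. The linearizing cone is thus $X$, which is also the weak tangent cone. So the weak constraint qualification of [3, Thm. 2] holds at every feasible point of a totally disconnected program.

(ii) The proof of Theorem 2 shows that the strong tangent cone is already $X$ outside a countable union of closed zero-dimensional sets. Weak convergence is used only on that union.

**6. On the limits of the embedding theorem.** Theorem 2 cannot hold in spaces with the Radon–Nikodým property, and it cannot be made bi-Lipschitz for arbitrary complete metrics on $M$. The next two propositions give the reasons.

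PROPOSITION 6. *Let $X$ have the Radon–Nikodým property. A closed weakly pseudoconvex set $A\subset X$ cannot contain two disjoint, nonempty, bounded subsets which are open and closed in $A$. In particular, if $A$ is bounded then it is connected.*

*Proof.* Suppose that $A_1,A_2$ are such subsets. In a space with the Radon–Nikodým property, the functionals which strongly expose a given nonempty bounded closed convex set are residual in $X'$ (see [17, §5]). Choose $\ell$ so that $-\ell$ strongly exposes $[A_1]$, $[A_2]$ and $[A_1\cup A_2]$.

Then $\ell$ attains its minimum over $A_i$ at a point $a_i\in A_i$, and it has only one minimizer over $A_1\cup A_2$. But each $a_i$ is a local minimizer over $A$, and hence a global one by Proposition 1. This is a contradiction. □

The last proof uses the perturbation scheme of Borwein and Preiss [6], with locally constant perturbations.

PROPOSITION 7. *Let $A$ be a closed weakly pseudoconvex subset of a Banach space, with more than one point. Every nonempty relatively open subset of $A$ has positive one-dimensional Hausdorff measure.*

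*Proof.* Suppose that a neighbourhood of $a$ in $A$ has measure zero. Choose $y\in A$ and $\ell\in X'$ with $\ell(y)<\ell(a)$. Almost every sufficiently small sphere about $a$ misses $A$. So there is a bounded neighbourhood $A_0$ of $a$, open and closed in $A$ and of measure zero, on which $\ell>\ell(y)$.

For $c\in A_0$ and $s>0$, choose an open set $W\subset\mathbb R$, of Lebesgue measure $|W|<s/2$, containing the null set $\{\|x-c\|:x\in A_0\}$. Define

$$b_{c,s}(x)=\big|\,[0,\min\{s,\|x-c\|\}]\setminus W\,\big| .$$

On $A_0$ this function is $1$-Lipschitz and locally constant, and takes values in $[0,s]$. It vanishes at $c$, and is at least $s/2$ where $\|x-c\|\ge s$.

Put $\psi_0=\ell|_{A_0}$. Inductively choose $c_n\in A_0$ with $\psi_{n-1}(c_n)<\inf\psi_{n-1}+4^{-n}/8$, and set

$$\psi_n=\psi_{n-1}+2^{-n}b_{c_n,2^{-n}} .$$

Since $\psi_n(c_n)=\psi_{n-1}(c_n)$, we have $\psi_n(c_{n+1})<\inf\psi_{n-1}+4^{-n}/4$. This forces $\|c_{n+1}-c_n\|<2^{-n}$. Hence $c_n$ converges to some $c\in A_0$, and $c$ minimizes the uniform limit of the $\psi_n$.

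For each $m$, the first $m$ perturbations are constant near $c$, while the sum of the others is $2^{-m}$-Lipschitz. So $\ell$ satisfies (1) at $c$. Proposition 1 gives $\ell(y)\ge\ell(c)$, contrary to the choice of $A_0$. □

Theorem 3 settles which separable topological spaces occur. It does not identify all the Banach spaces in which every one of them occurs. Among separable spaces, containing $C[0,1]$ is sufficient by Theorem 3, and failing the Radon–Nikodým property is necessary by Proposition 6. The exact condition is left open.
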